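\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Th}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Lem}{Lemma}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{{\rm E}}
\def\one{\mathbf 1}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cM{\mathcal M}
\def\cP{\mathcal P}
\def\Normal{{\rm Normal}}
\def\qed{\hfill$\square$}

\begin{document}

\title{\bf When the Mission Is Not Imputable: Trajectory Shape and Exact Corrections for a Censored Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analysts of Huntington disease model outcomes against time to clinical diagnosis, which is censored for most subjects. When the trajectory is linear, the ACE imputation method of Grosser, Lotspeich and Garcia gives regression equations that are unbiased however wrong the imputed times are. Real trajectories bend, so we ask which shapes allow such an exact correction. We answer this question for analytic, non-oscillating trajectories. Suppose the errors are independent across visits and only their first $k$ moments are specified. Then, with enough visits and for almost every visit schedule, a correction exists if and only if the trajectory is algebraic of degree at most $k$ over the real exponential polynomials. With normal errors and a random slope, the condition is that the degree be finite. The logistic curve has degree one, and in a random intercept model we estimate its rate and amplitude at the root-$n$ rate from four visits, without any observed diagnosis. The probit curve looks almost the same but has no correction for any schedule, even with normal errors and a common slope. If the latent variables are bounded and continuous and their distribution is left unrestricted, censored subjects then contribute nothing to the efficient score.
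\end{abstract}

\noindent{\it Keywords:} Censored data, exponential polynomials, Huntington disease, imputation correction, semiparametric theory

\section{Introduction}

\subsection{Curved trajectories in studies of Huntington disease}

Planning a trial in Huntington disease requires knowing how fast each candidate outcome declines. Subjects enroll at different stages of the disease, so their records are aligned at the time of clinical diagnosis. That time is usually unknown: it was right-censored for 78\% of the subjects analyzed by Grosser et al.\ (2023).

Those authors impute the censored times and treat the imputation error as a Berkson error with an unspecified distribution. Their method, ACE imputation, removes this error and the random effects from the estimating equations, so censored subjects can be used without trusting the imputation model.

The method assumes that the outcome is linear in time to diagnosis. Yet Grosser et al.\ (2023) themselves describe rapid decline around diagnosis, and clinical scales have floors and ceilings. Studies of neurodegeneration therefore often use logistic, Gompertz or Richards curves (e.g., Ghazi et al., 2021). This raises our question: \emph{for which trajectory shapes can an arbitrary imputation error still be removed exactly?} Each subject has only a few latent variables, so one might expect a few extra visits to suffice for any smooth shape. This expectation is false.

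\subsection{Earlier work on removing a latent variable}

Recent estimators for a censored covariate are doubly robust (Lee et al., 2024; Han et al., 2026) or need no correct nuisance model (Zhang et al., 2025). They derive efficient scores for a general outcome model, but do not classify the trajectories for which censored subjects are informative. Tsiatis and Ma (2004), Bonhomme (2012), and Arga\~naraz and Escanciano (2025) describe estimating functions that tolerate an unknown latent distribution as solutions of integral equations. Whether a nonzero solution exists must then be decided model by model. The closest statistical analogue of our result is due to Chamberlain (2010): in a two-period binary panel, only logistic \emph{errors} give positive information. Our outcomes are continuous, and the obstruction lies in the \emph{mean trajectory}.

We borrow two ideas from measurement error theory. Hermite polynomials correct polynomial equations, and unbiasedly estimable functions of a normal mean are entire (Stefanski, 1989; see Kukush et al., 2004, for implicit quadratic models). These ideas turn our question into one about relations among the translates of a function. Linear relations lead to exponential polynomials (Levi-Civita, 1913). Algebraic addition theorems in one variable were classified by Weierstrass (see Villarino, 2013). Di Vizio et al.\ (2017) study relations among shifts of solutions of linear differential equations, and Jaoui and Moosa (2022) give related structure theory for algebraic vector fields. We need to allow any number of translates while keeping track of the degree in each one, and we know of no earlier result that does so.

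\subsection{Overview}

Section~\ref{sec:methods} defines exact corrections and the degree of a trajectory. In Section~\ref{sec:main}, we show that this degree is exactly the number of error moments a correction needs, for analytic, non-oscillating trajectories and almost every sufficiently long schedule. We then treat normal errors and the information in censored subjects. Section~\ref{sec:logistic} gives an explicit estimator for the logistic curve. Section~\ref{sec:discussion} discusses limitations, including the case that we classify only in part: normal errors with a common slope. All proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Notation and longitudinal model}

Subject $i$ has outcomes $Y_{i1},\dots,Y_{im}$ at distinct times $s_{i1},\dots,s_{im}$, which we call the \emph{schedule}. The time of diagnosis is $X_i$ and the censoring time is $C_i$. We observe $W_i=\min(X_i,C_i)$ and $\Delta_i=I(X_i\le C_i)$. The model is
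\begin{equation}\label{eq:model}
Y_{ij}=\alpha\,g(s_{ij}-X_i)+\beta^TZ^a_{ij}+b_i^TZ^b_{ij}+\epsilon_{ij},
\end{equation}
where $g$ is the trajectory and $b_i\in\R^p$ is a random effect with an unspecified distribution. Grosser et al.\ (2023) take $g(t)=t$ and independent $\Normal(0,\sigma^2)$ errors.

We consider two versions. With a \emph{common slope}, $\alpha\ne0$ is a parameter. With a \emph{random slope}, $\alpha$ is replaced by a latent variable $a_i$ with an unspecified distribution. Statements cover both versions unless one is named.

We now drop the index $i$ and apply $g$ to vectors coordinatewise. ``Almost every schedule'' refers to Lebesgue measure on the gaps between visits.

\subsection{Why the linear correction works}

For a censored subject, write $X=\widehat X+U$, where $\widehat X$ is the imputed value. When $g(t)=t$, the imputation error adds $-\alpha U\one$ to the mean of $Y$. ACE imputation projects the residual orthogonally to $\one$ and to the columns of $Z^b$. This removes $U$ and $b$, and in fact it removes $\widehat X$ as well. The projected residual therefore has mean zero at every possible time of diagnosis. This is the property that we want for curved trajectories, and we allow nonlinear functions of $Y$ to achieve it.

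\subsection{Exact corrections}

Fix the parameters and a censored subject's design. Let $J$ be a nonempty open interval known to contain $X$, such as $(C,\infty)$. The possible means of $Y-Z^a\beta$ form the set
\[
\cM=\{\alpha\,g(s-x\one)+Z^bb:\ x\in J,\ b\in\R^p\}.
\]
With a random slope, $\alpha$ also ranges over $\R$. A \emph{correction} is a locally integrable function $\psi:\R^m\to\R$, not almost everywhere zero, such that
\begin{equation}\label{eq:corr}
\E\,\psi(\mu+\epsilon)=0\qquad\text{for all }\mu\in\cM.
\end{equation}
It may depend in any way on the parameters, the design and the imputed value. We use two error models.
\begin{itemize}
\item A \emph{$k$-moment correction} ($k\ge1$) satisfies \eqref{eq:corr} whenever the expectation exists and the $\epsilon_j$ are independent with the same first $k$ moments as $\Normal(0,\sigma^2)$. The errors need not be identically distributed.
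\item A \emph{normal correction} has finite variance and satisfies \eqref{eq:corr} when $\epsilon\sim\Normal(0,\sigma^2I_m)$.
\end{itemize}
The regression equations of ACE imputation are built from $1$-moment corrections.

\subsection{The degree of a trajectory}

Let $\cE$ be the ring of real exponential polynomials, that is, finite sums of terms $c\,t^le^{\omega t}$ with $c,\omega\in\R$ and integers $l\ge0$. The \emph{degree} $d(g)$ is the least $d\ge1$ for which
\begin{equation}\label{eq:degree}
q_0+q_1g+\dots+q_dg^d\equiv0\quad\text{for some }q_0,\dots,q_d\in\cE\text{ with }q_d\not\equiv0.
\end{equation}
If there is no such $d$, then $d(g)=\infty$. Table~\ref{tab} gives examples, which are verified in Appendix~\ref{app:moments}.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\hline
Trajectory & $g(t)$ & $d(g)$\\
\hline
Linear, exponential & $t$, \ $e^t$ & 1\\
Logistic & $(1+e^{-t})^{-1}$ & 1\\
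Hyperbolic change point & $t+\sqrt{1+t^2}$ & 2\\
Richards, $\nu>0$ with reduced denominator $q$ & $(1+e^{-t})^{-\nu}$ & $q$\\
Richards, $\nu>0$ irrational & $(1+e^{-t})^{-\nu}$ & $\infty$\\
Softplus & $\log(1+e^t)$ & $\infty$\\
Gompertz & $\exp(-e^{-t})$ & $\infty$\\
Probit & $\Phi(t)$ & $\infty$\\
\hline
\end{tabular}
\caption{Degrees of common trajectories. $\Phi$ is the standard normal distribution function.}
\label{tab}
\end{table}

We use the following conditions.
\begin{enumerate}
\item[(C1)] The function $g$ is nonconstant and real analytic on $\R$.
\item[(C2)] The function $g$ is \emph{non-oscillating}: every real polynomial in finitely many translates of $g$ and its derivatives is either identically zero or nonzero for all large $t$.
\end{enumerate}
Condition (C2) is usually easy to check. Analytic functions $f_1,\dots,f_r$ on $\R$ form a Pfaffian chain if each $f_l'$ is a polynomial in $(t,f_1,\dots,f_l)$. A polynomial in $t$ and such a chain is identically zero or has finitely many real zeros (Khovanskii, 1991). These polynomials form a class closed under sums, products, differentiation and translation, so they satisfy (C2). The class contains every curve in Table~\ref{tab}.

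\section{Which Trajectories Can Be Corrected}\label{sec:main}

\subsection{Errors with $k$ specified moments}

Our main result identifies the degree of the trajectory with the number of error moments that the analyst must specify.

\begin{Th}\label{th:moments}
Assume (C1).
\begin{enumerate}
\item[(A)] If $d(g)\le k$, there is an integer $m_0$, depending only on $g$ and $p$, such that a polynomial $k$-moment correction exists for every $m\ge m_0$, every schedule and every $Z^b$.
\item[(B)] If $d(g)>k$ and (C2) holds, then for every $m$ and almost every schedule, no $k$-moment correction exists for any $Z^b$ or $J$.
\end{enumerate}
\end{Th}

We prove Theorem~\ref{th:moments} in Appendix~\ref{app:moments}, with an explicit $m_0$. It shows that the logistic curve needs only mean-zero errors. The hyperbolic change point also needs the variance, and the Richards curve with $\nu=1/3$ also needs the third moment. Extra visits cannot replace a missing moment. Neither can a better imputation model, since $J$ may be an arbitrarily short interval around $\widehat X$.

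Part (B) rests on the following fact about functions of one variable.

\begin{proposition}\label{prop:key}
Assume (C1), (C2) and $k<d(g)$. For every $m$ and almost every $s\in\R^m$, the $(k+1)^m$ functions
\[
t\mapsto\prod_{j=1}^m g(t+s_j)^{l_j},\qquad 0\le l_1,\dots,l_m\le k,
\]
are linearly independent.
\end{proposition}

The proof, in Appendix~\ref{app:translates}, adds one visit at a time and moves all the previous visits far away. Unless some polynomial in the translates changes faster than exponentially, the span of their monomials converges to a space of exponential polynomials. A relation that persisted at every distance would then give an equation \eqref{eq:degree} of degree at most $k$.

\subsection{Normal errors}

Normality specifies all moments and permits corrections that are not polynomials. We say that $g$ has a \emph{fast plateau} if, as $t\to-\infty$ or as $t\to+\infty$, it tends to a finite limit $g_\infty$, is eventually different from $g_\infty$, and satisfies $|g'/(g-g_\infty)|\to\infty$. The Gompertz and probit curves have fast plateaus.

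\begin{Th}\label{th:normal}
Assume (C1). If $d(g)<\infty$ and $m\ge m_0$, a normal correction exists for every schedule and every $Z^b$. No normal correction exists, for any $m$, $Z^b$ or $J$, in the following cases:
\begin{enumerate}
\item[(i)] for almost every schedule, if the slope is random, (C2) holds and $d(g)=\infty$;
\item[(ii)] for almost every schedule, if $g$ has a fast plateau;
\item[(iii)] for every schedule, if $g$ is the probit curve or a Richards curve with irrational $\nu$.
\end{enumerate}
\end{Th}

The proof is in Appendix~\ref{app:normal}. Case (i) completes the classification for a random slope. Cases (ii) and (iii) include the model of Grosser et al.\ (2023) with only the trajectory changed, and case (iii) includes their equally spaced visits.

\subsection{Information in censored subjects}

We next connect corrections to efficiency. Fix $m$ and give the trajectory a rate $\lambda>0$, so that \eqref{eq:model} contains $g\{\lambda(s_{ij}-X_i)\}$. The parameter is $\theta=(\lambda,\alpha,\beta,\sigma^2)$, with $\alpha$ omitted if the slope is random. Let $D$ collect $(s,Z^a,Z^b,W,\Delta)$ and any covariates used for imputation. Let $L=(X,b)$, or $L=(X,a,b)$ if the slope is random.

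We take $\epsilon\sim\Normal(0,\sigma^2I_m)$, independent of $(D,L)$. The distribution of $(D,L)$ is unrestricted, except that $X=W$ when $\Delta=1$ and $X>W$ when $\Delta=0$. The nuisance tangent space $\Lambda$ is the closure in $L^2$ of the functions $\E\{h(D,L)\mid Y,D\}$ with $h$ bounded and of mean zero. Let $\Lambda^\perp$ be its orthogonal complement among mean-zero functions. The efficient score is the projection of the score for $\theta$ onto $\Lambda^\perp$, and influence functions of regular, asymptotically linear estimators lie in $\Lambda^\perp$ (Tsiatis, 2006).

\begin{Th}\label{th:info}
Consider the following conditions on the true distribution:
\begin{enumerate}
\item[(C3)] $(D,L)$ is bounded, $P(\Delta=0)>0$, and given $D$ with $\Delta=0$, the vector $L$ has a Lebesgue density.
\item[(C4)] Given $\Delta=0$, the gaps between visits have a joint Lebesgue density.
\end{enumerate}
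Assume (C1), (C3) and (C4).
\begin{enumerate}
\item[(A)] For the models in cases (i)--(iii) of Theorem~\ref{th:normal}, every element of $\Lambda^\perp$ vanishes almost surely on $\{\Delta=0\}$. In particular, the efficient score does. Case (iii) does not need (C4).
\item[(B)] Suppose that $d(g)<\infty$, that $g$ is not an algebraic function of $t$, that $m\ge m_0$, and that $Z^b$ is a nonrandom matrix. Then the efficient score for $\lambda$ is nonzero with positive probability on $\{\Delta=0\}$.
\end{enumerate}
\end{Th}

We prove Theorem~\ref{th:info} in Appendix~\ref{app:info}. In part (A), every regular, asymptotically linear estimator is a complete case estimator to first order. If all subjects are censored, the efficient information is zero and no such estimator exists. Part (B) covers the logistic and rational Richards curves with a random intercept. For these curves, censored subjects are informative about the speed of progression itself.

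\section{Modeling a Logistic Progression}\label{sec:logistic}

For the logistic curve, four visits give simple corrections. Consider
\begin{equation}\label{eq:logistic}
Y_j=b+\frac{\alpha}{1+\exp\{-\lambda(s_j-X)\}}+\epsilon_j,\qquad s_1<s_2<s_3<s_4.
\end{equation}
The intercept $b$ absorbs the additive effects of baseline covariates, such as age, sex, education and CAG length. Put $w_j=e^{\lambda s_j}$ and define
\begin{align*}
A&=(Y_2-Y_1)(Y_4-Y_3), & B&=(Y_3-Y_2)(Y_4-Y_1),\\
\rho(\lambda)&=\frac{(w_2-w_1)(w_4-w_3)}{(w_3-w_2)(w_4-w_1)}, &
N(\lambda)&=-(w_2-w_1)(w_4-w_3)\sum_{j=1}^4\frac{w_jY_j}{\prod_{l\ne j}(w_j-w_l)}.
\end{align*}
We estimate $(\lambda,\alpha)$ by solving
\begin{equation}\label{eq:ee}
\sum_{i=1}^n\Psi_i(\lambda,\alpha)=0,\qquad
\Psi(\lambda,\alpha)=\begin{pmatrix}A-\rho(\lambda)B\\ A-\alpha N(\lambda)\end{pmatrix}.
\end{equation}
The first equation uses the classical invariance of the cross-ratio, since the mean of $Y_j$ is a fractional linear function of $w_j$.

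\begin{Th}\label{th:logistic}
Suppose that subjects are independent and identically distributed and follow \eqref{eq:logistic} with true values $(\lambda_0,\alpha_0)$. Consider the conditions:
\begin{enumerate}
\item[(C5)] The gaps lie in a fixed compact subset of $(0,\infty)$, $\alpha_0\ne0$, and $\lambda_0$ is interior to a compact interval $\mathcal K\subset(0,\infty)$.
\item[(C6)] Given $(s,X,b)$, the errors have mean zero and are uncorrelated. Also, $\E\epsilon_j^4<\infty$.
\end{enumerate}
Under (C5) and (C6), for any distribution of $(X,b)$ given $s$, the point $(\lambda_0,\alpha_0)$ is the only zero of $\E\Psi$ in $\mathcal K\times\R$. With probability tending to one, \eqref{eq:ee} has a unique solution $(\widehat\lambda,\widehat\alpha)$ in this set, and
\[
n^{1/2}(\widehat\lambda-\lambda_0,\ \widehat\alpha-\alpha_0)^T\to\Normal\{0,\ \mathcal A^{-1}\mathcal B(\mathcal A^{-1})^T\}
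\]
in distribution. Here $\mathcal A=\E\{\partial\Psi/\partial(\lambda,\alpha)\}$ is nonsingular, $\mathcal B={\rm Var}(\Psi)$, and both are evaluated at the truth.
\end{Th}

The proof is in Appendix~\ref{app:logistic}. The estimator uses no times of diagnosis, so it applies even if every subject is censored. When all gaps equal $h$, we have $\rho(\lambda)=1/\{1+2\cosh(\lambda h)\}$, and the solution is
\[
\widehat\lambda=\frac1h\,{\rm arccosh}\left\{\frac12\left(\frac{\sum_iB_i}{\sum_iA_i}-1\right)\right\}.
\]
By Theorem~\ref{th:normal}, the probit curve has no counterpart to \eqref{eq:ee} with any number of visits.

\section{Discussion}\label{sec:discussion}

The logistic and probit curves are often treated as interchangeable. With a censored time of diagnosis and an unrestricted imputation error, the choice between them can decide whether censored subjects contribute to regular inference. The robustness of ACE imputation extends beyond straight lines, and the degree $d(g)$ measures how much must be known about the errors to keep it.

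Our results have limits. For normal errors with a common slope, we have not classified all trajectories, and finite degree is not necessary there. For example, take the softplus curve with a random intercept and three visits. Choose $c\ne0$ with $\sum c_j=\sum c_je^{s_j}=0$. Then $\sum c_j\exp(y_j/\alpha)$ is a normal correction.

Neither the null set nor (C2) can be dropped from Theorem~\ref{th:moments}(B). For the Gompertz curve with a common slope, no random effects and $s_2-s_1=\log2$, the function $\alpha y_1-y_2^2+\sigma^2$ is a $2$-moment correction. The oscillating curve $\sin t$ has linear corrections because its translates span a plane. Its degree is nevertheless infinite, since in an equation \eqref{eq:degree} of least degree, $q_0$ would be nonzero with infinitely many real zeros. Theorem~\ref{th:moments}(B) also uses the freedom of the error distribution to vary between visits.

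Finally, zero information does not rule out consistent estimation at a slower rate. Further assumptions, such as independent censoring with long follow-up, define a different model to which Theorem~\ref{th:info} does not apply. We have not studied the efficiency or finite-sample behavior of the estimator in Section~\ref{sec:logistic}.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arga\~naraz, F. and Escanciano, J. C. (2025). Debiased machine learning for unobserved heterogeneity: High-dimensional panels and measurement error models. arXiv:2507.13788.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.

Di Vizio, L., Hardouin, C. and Wibmer, M. (2017). Difference algebraic relations among solutions of linear differential equations. \emph{J. Inst. Math. Jussieu} 16, 59--119. arXiv:1310.1289.

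Ghazi, M. M. et al.\ (2021). Robust parametric modeling of Alzheimer's disease progression. \emph{NeuroImage} 225. arXiv:1908.05338.

Grosser, K. F., Lotspeich, S. C. and Garcia, T. P. (2023). Mission imputable: Correcting for Berkson error when imputing a censored covariate. arXiv:2303.01602.

Han, K., Ma, Y., Marder, K. and Garcia, T. P. (2026). SPYCE: A doubly robust estimator for trials targeting early Huntington disease under outcome-dependent censoring. arXiv:2607.18501.

Jaoui, R. and Moosa, R. (2022). Abelian reduction in differential-algebraic and bimeromorphic geometry. arXiv:2207.07515.

Khovanskii, A. G. (1991). \emph{Fewnomials}. American Mathematical Society.

Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. \emph{Amer. J. Math.} 90, 1151--1164.

Kukush, A., Markovsky, I. and Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. \emph{Comput. Statist. Data Anal.} 47, 123--147.

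Lee, S., Richardson, B. D., Ma, Y., Marder, K. S. and Garcia, T. P. (2024). Robust and efficient estimation in the presence of a randomly censored covariate. arXiv:2409.07795.

Levi-Civita, T. (1913). Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. \emph{Atti Accad. Naz. Lincei Rend.} 22, 181--183.

P\'olya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. \emph{Trans. Amer. Math. Soc.} 24, 312--324.

Rosenlicht, M. (1983). Hardy fields. \emph{J. Math. Anal. Appl.} 93, 297--311.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

Tsiatis, A. A. and Ma, Y. (2004). Locally efficient semiparametric estimators for functional measurement error models. \emph{Biometrika} 91, 835--848.

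Villarino, M. B. (2013). Algebraic addition theorems. arXiv:1212.6471.

Zhang, Z., Ma, Y., Marder, K. and Garcia, T. P. (2025). Super doubly robust and efficient estimator for informative covariate censoring. arXiv:2511.02187.
\par\endgroup

\appendix
\bigskip
\begin{center}{\LARGE\bf Appendices}\end{center}

\section{From Corrections to Relations}

Let $\cP_k$ be the space of real polynomials in $m$ variables with degree at most $k$ in each variable. Call a nonzero entire function $F$ on $\C^m$ a \emph{relation} if it vanishes on $\cM$.

By (C1), $F(\mu)$ is real analytic in the latent variables. If it vanishes for a set of their values with positive Lebesgue measure, it therefore vanishes for all real values. Taking $b=0$, every relation satisfies
\begin{equation}\label{eq:relation}
F\{\alpha g(t+s_1),\dots,\alpha g(t+s_m)\}=0\qquad\text{for all }t\in\R.
\end{equation}
With a random slope this holds for every real $\alpha$. It also follows that the set of relations is unchanged by a common shift of the visit times. Hence ``almost every $s\in\R^m$'' below gives ``almost every schedule'', by Fubini's theorem.

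Let $H_l$ be the monic Hermite polynomial with $\E H_l(x+\epsilon)=x^l$ for $\epsilon\sim\Normal(0,\sigma^2)$. For a polynomial $Q$, form $\psi_Q$ by replacing each power $z_j^l$ with $H_l(y_j)$. Then $\E\psi_Q(\mu+\epsilon)=Q(\mu)$ under normal errors. If $Q\in\cP_k$, this identity uses only independence and the first $k$ moments.

\begin{Lem}\label{lem:moments}
A $k$-moment correction exists if and only if $\cP_k$ contains a relation.
\end{Lem}

\noindent\emph{Proof.} If $Q\in\cP_k$ is a relation, then $\psi_Q$ is a correction.

Conversely, let $\psi$ be a correction. Choose a bounded box $I=\prod_j I_j$ with $\int_I\psi\ne0$. Let $P\in\cP_k$ be determined by $\int_IPq=\int_I\psi q$ for all $q\in\cP_k$, so that $P\ne0$. Put $Q(z)=\E P(z+\epsilon)$ with normal $\epsilon$. Then $Q\in\cP_k$, and $Q\ne0$ because it has the same terms of top degree as $P$.

Fix $\mu\in\cM$. Let $h_j$ be the function that is a polynomial of degree at most $k$ on $I_j$, is zero elsewhere, and has the same moments of orders $0,\dots,k$ as $\Normal(\mu_j,\sigma^2)$.

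There is also a bounded, compactly supported probability density $f_j$ that has these moments and is bounded away from zero on $I_j$. To obtain it, set the normal density to zero outside $[-R,R]$, and restore the moments by adding a polynomial of degree at most $k$ on $I_j$. The added polynomial tends to zero uniformly as $R\to\infty$, so a large $R$ works.

For small $\delta>0$, the function $(1-\delta)f_j+\delta h_j$ is another bounded, compactly supported density with these moments. Thus $h_j$ is a linear combination of two such densities, and $\prod_jh_j(y_j)$ is a linear combination of product densities under which $\psi$ has mean zero. Hence
\[
0=\int\psi\prod_jh_j=\int P\prod_jh_j=Q(\mu).
\]
So $Q$ is a relation. \qed

\begin{Lem}\label{lem:entire}
Let $\psi$ be square integrable under some location mixture of $\Normal(0,\sigma^2I_m)$. Then $F(z)=\E\psi(z+\epsilon)$, with normal $\epsilon$, extends to an entire function on $\C^m$. If $F\equiv0$, then $\psi=0$ almost everywhere.
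\end{Lem}

\noindent\emph{Proof.} Rescale so that $\sigma=1$. The mixing distribution gives positive mass to a bounded set, so the mixture density satisfies $f(y)\ge c\exp(-|y|^2/2-K|y|)$ for some $c,K>0$. By the Cauchy--Schwarz inequality, for every $R$,
\[
\left(\int|\psi|e^{-|y|^2/2+R|y|}dy\right)^2\le c^{-1}\int\psi^2f\,dy\int e^{-|y|^2/2+(2R+K)|y|}dy<\infty.
\]
Therefore $F(z)=(2\pi)^{-m/2}e^{-z^Tz/2}\int\psi(y)e^{-|y|^2/2+z^Ty}dy$ is entire. If $F\equiv0$, then taking $z$ imaginary shows that $\psi(y)e^{-|y|^2/2}$ has zero Fourier transform. \qed

\section{Proof of Proposition~\ref{prop:key}}\label{app:translates}

\subsection{Functions that decay faster than exponentially}

\begin{Lem}\label{lem:fast}
Let $f$ be positive and continuously differentiable for large $t$, with $f'/f\to-\infty$ as $t\to\infty$. For almost every $s\in\R^m$, no nonzero power series $F$ convergent near $0$ satisfies $F\{f(t+s_1),\dots,f(t+s_m)\}=0$ for all large $t$.
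\end{Lem}

\noindent\emph{Proof.} Fix $R>0$. Choose $t_n\to\infty$ such that $(\log f)'\le-n^3$ on $[t_n-R,\infty)$. For nonzero $l\in\mathbb Z^m$, consider the set of $s\in[-R,R]^m$ with
\[
\Big|\sum_jl_j\log f(t_n+s_j)\Big|\le n.
\]
The sum is monotone in any coordinate with $l_j\ne0$, with derivative at least $n^3$ in absolute value. So this set has measure at most $2n^{-2}(2R)^{m-1}$. By the Borel--Cantelli lemma, for almost every $s\in[-R,R]^m$, the absolute value of the sum tends to infinity for every nonzero $l$.

Fix such an $s$ and put $z_n=f(t_n\one+s)$, so that $z_n\to0$. Write $F=\sum_{l\in S}c_lz^l$ with every $c_l\ne0$. By Dickson's lemma, the set $S_0$ of coordinatewise minimal elements of $S$ is finite. Every element of $S$ lies above one of them, so
\[
F(z)=\sum_{l\in S_0}z^l\{c_l+o(1)\}\qquad\text{as }z\to0.
\]
For distinct $l,l'\in S_0$, we have $|\log(z_n^l/z_n^{l'})|\to\infty$. For large $n$, the largest of these finitely many terms therefore exceeds all the others combined in absolute value, and $F(z_n)\ne0$. Since $R$ was arbitrary, the lemma follows. \qed

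\subsection{Limits of translated spaces}

Assume (C1) and (C2). Let $\cH$ be the field of germs at $+\infty$ generated over $\R$ by the translates of $g$ and its derivatives. It is closed under differentiation, and each nonzero member is eventually analytic and nonzero. Each member is therefore eventually monotone and has a limit in $[-\infty,\infty]$. Thus $\cH$ is a Hardy field (Rosenlicht, 1983). Call a nonzero $f\in\cH$ \emph{moderate} if the limit of $f'/f$ is finite.

\begin{Lem}\label{lem:limit}
Let $V\subset\cH$ be an $N$-dimensional real vector space whose nonzero members are moderate. There are linearly independent $v_1,\dots,v_N\in\cE$ and, for all large $h$, members $f_{1h},\dots,f_{Nh}$ of $V$ such that $f_{ih}(t+h)\to v_i(t)$ uniformly on $[0,1]$ as $h\to\infty$.
\end{Lem}

\noindent\emph{Proof.} Write $\partial=d/dt$. We first show by induction on $N$ that $V$ is annihilated by an operator $(\partial-c_N)\cdots(\partial-c_1)$ in which each $c_i\in\cH$ has a finite limit. This is a factorization of the kind used by P\'olya (1922).

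Ratios of members of $V$ have limits. Taking a basis element of largest growth as $f_1$ and subtracting multiples of it from the others, we can write $V=\R f_1\oplus V_0$ with $f/f_1\to0$ for every $f\in V_0$. Put $c_1=f_1'/f_1$. Since $(\partial-c_1)f=f_1(f/f_1)'$, the space $(\partial-c_1)V$ has dimension $N-1$. Its nonzero members have the form $f_1u'$, where $u=f/f_1$ and $0\ne f\in V_0$.

Now $u\to0$ and $u'/u$ has a finite limit, so $u'\to0$. The limit of $u''/u'$ exists in $[-\infty,\infty]$, and by L'H\^opital's rule it equals the limit of $u'/u$. Thus $f_1u'$ is moderate, and the induction hypothesis applies to $(\partial-c_1)V$. This proves the factorization.

On a half-line, $V$ is the whole kernel of this operator, since both have dimension $N$. Setting $y_1=f$ and $y_{i+1}=(\partial-c_i)y_i$, we see that $V$ consists of the first coordinates of the solutions of $y'=M(t)y$. Here $M(t)$ has diagonal $(c_1,\dots,c_N)$, ones on the superdiagonal, and zeros elsewhere. It converges to a matrix $M_\infty$ as $t\to\infty$.

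Let $f_{ih}$ be the first coordinate of the solution that equals the $i$th unit vector at time $h$. By Gronwall's inequality, $f_{ih}(t+h)$ converges uniformly on $[0,1]$ to $v_i(t)=(e^{tM_\infty})_{1i}$. The eigenvalues of $M_\infty$ are real, so $v_i\in\cE$. Because of the superdiagonal, a solution of $y'=M_\infty y$ with $y_1\equiv0$ is zero. Hence the $v_i$ are linearly independent. \qed

\subsection{Adding one visit at a time}

We now prove Proposition~\ref{prop:key}. The Gram determinant of the $(k+1)^m$ functions in $L^2[0,1]$ is real analytic in $s$. By (C1), it is nonzero exactly when the functions are linearly independent on $\R$. It therefore suffices to find, for each $m$, one $s$ at which they are independent. Let $\mathcal G$ be the $\R$-algebra generated by the translates of $g$.

Suppose first that some nonzero $f\in\mathcal G$ is not moderate. Lemma~\ref{lem:fast}, applied to $|f|$ or $1/|f|$, gives $m$ algebraically independent translates of $f$. These lie in $\mathcal G$, so its fraction field has transcendence degree at least $m$. A generating set contains a transcendence basis. Hence $g$ has $m$ algebraically independent translates, and we are done.

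Otherwise, every nonzero member of $\mathcal G$ is moderate. We use induction on $m$, starting from the constant function $1$ when $m=0$. Suppose that the monomials for $(s_1,\dots,s_m)$ span a space $V$ of dimension $N=(k+1)^m$. Take $v_i$ and $f_{ih}$ from Lemma~\ref{lem:limit}. The functions
\[
g(t)^lv_i(t),\qquad 0\le l\le k,\quad 1\le i\le N,
\]
are linearly independent, since a dependence would give an equation \eqref{eq:degree} of degree at most $k$. By continuity of the Gram determinant, the functions $g(t)^lf_{ih}(t+h)$ are linearly independent for large $h$. There are $(k+1)^{m+1}$ of them, and they lie in the span of the $(k+1)^{m+1}$ monomials for $(s_1+h,\dots,s_m+h,0)$. Those monomials are therefore independent. \qed

\section{Proof of Theorem~\ref{th:moments}}\label{app:moments}

\subsection{Part (A)}

Let $d=d(g)$ and take an equation \eqref{eq:degree}. The translates of $q_0,\dots,q_d$ span a space $\mathcal V\subset\cE$ of finite dimension $r$. Write $g_j=g(t+s_j)$ and $\mu_j=ag_j+b^TZ^b_j$, and treat $(t,a,b)$ as variables.

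For $0\le l\le d$, expand $q_d(t+s_j)\mu_j^l$ and use \eqref{eq:degree} to remove $g_j^d$. The result is a sum of terms $c(a,b)v(t)g_j^{l'}$, where $c$ is a polynomial of degree at most $d$, $v\in\mathcal V$ and $l'<d$. Consequently, the $(d+1)^m$ functions
\[
\prod_{j=1}^mq_d(t+s_j)\mu_j^{l_j},\qquad0\le l_j\le d,
\]
lie in a space of dimension at most
\[
d^m\binom{m+r-1}{r-1}\binom{md+p+1}{p+1}.
\]
The binomial coefficients grow polynomially in $m$. Let $m_0$ be the least positive $m$ for which this bound is smaller than $(d+1)^m$.

With $m=m_0$, the functions are linearly dependent. The factor $\prod_jq_d(t+s_j)$ has isolated zeros, so we may cancel it. This gives a nonzero $Q\in\cP_d$ with $Q(\mu)=0$ for all $(t,a,b)$. Then $\psi_Q$ is a $k$-moment correction for every $k\ge d$. For $m>m_0$, use any $m_0$ of the visits. \qed

\subsection{Part (B)}

By Lemma~\ref{lem:moments}, a correction gives a relation in $\cP_k$. By \eqref{eq:relation} with $\alpha\ne0$, the functions in Proposition~\ref{prop:key} are then linearly dependent. This happens only for a null set of schedules, which does not depend on $Z^b$ or $J$. \qed

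\subsection{The degrees in Table~\ref{tab}}

Members of $\cE$ have degree one. The hyperbolic curve satisfies $g^2-2tg-1=0$. A Richards curve whose exponent $\nu$ has reduced denominator $q$ satisfies $(1+e^{-t})^{q\nu}g^q=1$. These equations give the finite upper bounds.

The coefficients in \eqref{eq:degree} are entire, so every analytic continuation of $g$ satisfies the same equation. Thus $d(g)$ is at least the number of branches of $g$. The hyperbolic curve has two branches. Continuation around $t=\pi\sqrt{-1}$ gives $q$ branches for the rational Richards curve, and infinitely many for the irrational Richards and softplus curves.

Finally, a curve with a fast plateau has no relation for almost every schedule, as shown in Appendix~\ref{app:plateau}. By the proof of part (A), its degree is infinite.

\section{Proof of Theorem~\ref{th:normal}}\label{app:normal}

The polynomial in Theorem~\ref{th:moments}(A) is a normal correction, which proves existence. By Lemma~\ref{lem:entire}, any normal correction gives a relation $F$ with real Taylor coefficients. We show in each case that \eqref{eq:relation} forces $F\equiv0$.

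\subsection{A random slope}

Write $F=\sum_nF_n$, with $F_n$ homogeneous of degree $n$. Then $\sum_n\alpha^nF_n\{g(t\one+s)\}=0$ for all real $\alpha$ and $t$. So each $F_n\{g(t\one+s)\}$ vanishes identically. Applying Proposition~\ref{prop:key} for every $k$, we obtain $F\equiv0$ for almost every $s$.

\subsection{A fast plateau}\label{app:plateau}

After reflecting time if necessary, the plateau is at $+\infty$. For large $t$, write $g=g_\infty\pm f$ with $f>0$. Since $f\to0$ and $|f'/f|\to\infty$, we have $f'/f\to-\infty$. Now apply Lemma~\ref{lem:fast} to $z\mapsto F(\alpha g_\infty\one\pm\alpha z)$.

\subsection{The irrational Richards curve}

With $u=e^{-t}$, the arguments of $F$ in \eqref{eq:relation} are $z_j(u)=\alpha(1+e^{-s_j}u)^{-\nu}$. Their branch points $-e^{s_j}$ are distinct. Continue the identity along a loop based at $u=1$ that winds $n_j$ times around the $j$th branch point. This multiplies $z_j(1)$ by $\exp(-2\pi\sqrt{-1}\,\nu n_j)$.

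The integers $n_j$ are arbitrary and $\nu$ is irrational. Hence $F$ vanishes on a dense subset of the torus $\{z:|z_j|=|z_j(1)|\text{ for all }j\}$, and so on the whole torus. By Cauchy's formula, every Taylor coefficient of $F$ is zero.

\subsection{The probit curve}

Put $x=-t$ and $r_j=-s_j$. Let $\phi=\Phi'$ and define the shifted Mills ratios $R_j(x)=\{1-\Phi(x+r_j)\}/\phi(x+r_j)$. Then
\[
\Phi(t+s_j)=\phi(x)e^{-r_jx-r_j^2/2}R_j(x),\qquad R_j'=(x+r_j)R_j-1.
\]
As $x\to\infty$, each $R_j$ tends to zero and has an asymptotic expansion $T_j$ in powers of $1/x$. In the field $K=\R((1/x))$ of formal Laurent series, this expansion satisfies
\begin{equation}\label{eq:mills}
T_j'=(x+r_j)T_j-1.
\end{equation}

Suppose that $F\not\equiv0$, and let $n$ be its order of vanishing at $0$. Divide \eqref{eq:relation} by $\phi(x)^n$, and group the monomials $z^l$ of degree $n$ according to $\omega=\sum_jl_jr_j$. For some constant $c$, we obtain
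\[
\sum_\omega e^{-\omega x}P_\omega(R_1,\dots,R_m)=O\{\phi(x)e^{cx}\},
\]
where the sum is finite and nonempty and each $P_\omega$ is a nonzero polynomial. For the smallest $\omega$, the function $P_\omega(R_1,\dots,R_m)$ is therefore exponentially small. Its asymptotic expansion vanishes, so $P_\omega(T_1,\dots,T_m)=0$.

It remains to show that $T_1,\dots,T_m$ are algebraically independent over $\R(x)$. We give a direct argument in the style of the Kolchin--Ostrowski theorem (Kolchin, 1968). We use twice that every nonzero $y\in K$ has $y'/y=O(1/x)$ as a formal series.

If independence fails, let $j$ be the first index for which $T_j$ is algebraic over $K_0=\R(x,T_1,\dots,T_{j-1})$. The derivation of $K_0$ extends uniquely to algebraic extensions. So all conjugates of $T_j$ solve \eqref{eq:mills}, and their average, which lies in $K_0$, does too. The difference between this average and $T_j$ solves $y'=(x+r_j)y$ in $K$, and is therefore zero. Hence $T_j=P/Q$ for coprime polynomials $P,Q$ in the independent variables $T_1,\dots,T_{j-1}$ over $\R(x)$.

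By \eqref{eq:mills}, differentiation does not raise the total degree of such a polynomial. If $c(x)T^l$ is a term of top degree, then the coefficient of $T^l$ in the derivative is
\begin{equation}\label{eq:top}
c'+c\,\Big(|l|x+\sum_il_ir_i\Big),\qquad |l|=\sum_il_i.
\end{equation}
The identity $P'Q-PQ'=(x+r_j)PQ-Q^2$ shows that $Q$ divides $Q'$, so $Q'/Q\in\R(x)$. Since $Q'/Q=O(1/x)$, expression \eqref{eq:top} forces $Q$ to have degree zero. We may thus take $Q=1$.

If $P$ has positive degree, comparing top terms in \eqref{eq:mills} gives $c'/c+|l|x+\sum_il_ir_i=x+r_j$. Then $|l|=1$ and $r_i=r_j$ for some $i<j$, although the visit times are distinct. If $P$ has degree zero, it is a rational solution of \eqref{eq:mills}. Such a solution has no pole in $\C$, since differentiation raises the order of a pole. It cannot be a polynomial either, by comparing degrees. Both cases are impossible, which completes the proof. \qed

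\section{Proof of Theorem~\ref{th:info}}\label{app:info}

By the definition of $\Lambda$, a square integrable function $\varphi(Y,D)$ lies in $\Lambda^\perp$ if and only if $\E(\varphi\mid D,L)=0$. We rescale time so that the true rate is $\lambda=1$.

\subsection{Part (A)}

Let $\varphi\in\Lambda^\perp$. For almost every $D$ with $\Delta=0$, the function $\psi(y)=\varphi(y+Z^a\beta,D)$ is square integrable under a normal location mixture. Let $F$ be the entire function in Lemma~\ref{lem:entire}. By (C3), $F(\mu)$ vanishes for a set of values of $L$ with positive Lebesgue measure, and hence for all values. Appendix~\ref{app:normal} gives $F\equiv0$, with (C4) excluding the exceptional schedules in cases (i) and (ii). Thus $\psi=0$ almost everywhere. \qed

\subsection{Part (B)}

\emph{Step 1: dilates are independent.} We claim that, for almost every $s$, the functions $\lambda\mapsto g(\lambda s_j)$ are algebraically independent.

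By \eqref{eq:degree}, $g$ is algebraic over $\R(t,e^{\omega_1t},\dots,e^{\omega_rt})$ for some $\omega_1,\dots,\omega_r$ that are linearly independent over $\mathbb Q$. For almost every $s$, the $rm$ numbers $\omega_is_j$ are also linearly independent over $\mathbb Q$. The functions $e^{\omega_is_j\lambda}$ are then algebraically independent over $\R(\lambda)$. Group them into $m$ blocks according to $j$.

The function $g(\lambda s_j)$ is transcendental over $\R(\lambda)$ but becomes algebraic when the $j$th block is adjoined. By the exchange property, it can replace one member of that block without changing the block's algebraic closure over $\R(\lambda)$. Making this replacement in every block gives another transcendence basis, which proves the claim.

\emph{Step 2: the relations change with the rate.} Let $d=d(g)$, and give $\cP_d$ the inner product in which the monomials are orthonormal. Let $\mathcal I(s)$ be the subspace of polynomials that vanish on $\cM$. It is nonzero by Appendix~\ref{app:moments}. It is also the kernel of the Gram matrix of the monomials $\mu^l$, integrated over a fixed cube of latent values. This matrix is analytic in $s$. Its rank is therefore maximal on an open set $\Omega$ of full measure, and the orthogonal projection $\Pi(s)$ onto $\mathcal I(s)$ is analytic on $\Omega$. Put
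\[
\dot\Pi(s)=\partial\Pi(\lambda s)/\partial\lambda\,\big|_{\lambda=1}.
\]
If $\dot\Pi$ vanished on a set of positive measure, it would vanish on a connected component of $\Omega$. For every $s$ in that component, $\mathcal I(\lambda s)$ would be constant for $\lambda$ near $1$. By \eqref{eq:relation} at $t=0$, a nonzero $Q\in\mathcal I(s)$ would satisfy $Q\{\alpha g(\lambda s)\}=0$, with $\alpha\neq0$, for these $\lambda$ and hence for all $\lambda$. This contradicts Step 1. Thus $\dot\Pi(s)\ne0$ for almost every $s$. Both $\Pi$ and $\dot\Pi$ depend only on the gaps.

\emph{Step 3: an informative correction.} Fix $s\in\Omega$ with $\dot\Pi(s)\ne0$. For each monomial $z^l\in\cP_d$, put $Q_l=\Pi(s)z^l$ and $G_l=\dot\Pi(s)z^l$.

Some $G_l$ lies outside $\mathcal I(s)$. Otherwise $\Pi\dot\Pi=\dot\Pi$, and by symmetry $\dot\Pi\Pi=\dot\Pi$. Differentiating $\Pi^2=\Pi$ would then give $2\dot\Pi=\dot\Pi$, which is false.

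Let $\mu_\lambda$ be the mean of $Y-Z^a\beta$ at rate $\lambda$, with $L$ held fixed. Differentiating the identity $\{\Pi(\lambda s)z^l\}(\mu_\lambda)=0$ gives $\partial Q_l(\mu_\lambda)/\partial\lambda=-G_l(\mu_1)$ at $\lambda=1$. So the polynomial $P_s=\sum_lQ_lG_l$ satisfies
\[
P_s(\mu_1)=0,\qquad \frac{\partial}{\partial\lambda}P_s(\mu_\lambda)\Big|_{\lambda=1}=-\sum_lG_l(\mu_1)^2.
\]
By analyticity, this derivative is negative for Lebesgue almost every $L$.

Divide $P_s$ by the norm of its coefficient vector, and put $\varphi=(1-\Delta)\psi_{P_s}(Y-Z^a\beta)$. By (C4), $\varphi$ is defined almost surely. By (C3), it is square integrable and its expectation may be differentiated under the integral sign. Then $\varphi\in\Lambda^\perp$, and the score $S_\lambda$ and its projection $S_{{\rm eff},\lambda}$ satisfy
\[
\E(\varphi S_{{\rm eff},\lambda})=\E(\varphi S_\lambda)=\frac{\partial}{\partial\lambda}\E\{(1-\Delta)P_s(\mu_\lambda)\}\Big|_{\lambda=1}<0.
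\]
Since $\varphi$ vanishes on $\{\Delta=1\}$, the result follows. \qed

\section{Proof of Theorem~\ref{th:logistic}}\label{app:logistic}

\subsection{Unbiasedness}

Condition on $(s,X,b)$ and evaluate the parameters at the truth. With $u=e^{\lambda X}$, the mean of $Y_j$ is $\mu_j=b+\alpha w_j/(w_j+u)$. Therefore
\[
\mu_l-\mu_j=\frac{\alpha u(w_l-w_j)}{(w_j+u)(w_l+u)}.
\]
Put $\kappa=u^2/\prod_j(w_j+u)>0$. The two factors of $A$ use different visits, as do those of $B$. By (C6),
\[
\E(A\mid s,X,b)=\alpha^2\kappa(w_2-w_1)(w_4-w_3),\qquad
\E(B\mid s,X,b)=\alpha^2\kappa(w_3-w_2)(w_4-w_1).
\]
Next,
\[
w_j\mu_j=(b+\alpha)w_j-\alpha u+\frac{\alpha u^2}{w_j+u}.
\]
The sum in the definition of $N$ is a third divided difference at $w_1,\dots,w_4$. It annihilates affine functions of $w$ and sends $1/(w+u)$ to $-1/\prod_j(w_j+u)$. Hence
\[
\E(N\mid s,X,b)=\alpha\kappa(w_2-w_1)(w_4-w_3).
\]
It follows that $\E\Psi(\lambda_0,\alpha_0)=0$ and $\E N(\lambda_0)\ne0$.

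The intercept cancels from $A$, $B$ and $N$. The function $\rho$ and the coefficients of $N$ depend smoothly on $\lambda$ and the gaps alone. By (C5) and (C6), $\Psi$ and its derivatives therefore have square integrable envelopes on compact parameter sets.

\subsection{Identifiability}

With $x_j=\lambda(s_{j+1}-s_j)/2$, we have
\[
\rho(\lambda)=\frac{\sinh x_1\,\sinh x_3}{\sinh x_2\,\sinh(x_1+x_2+x_3)}.
\]
Let $\chi(x)=x\coth x-1$. It is positive for $x>0$, tends to zero at $0$, and satisfies $\chi''=2\chi/\sinh^2x>0$. It is therefore increasing and superadditive, which gives
\[
\lambda\,\frac{\partial\log\rho}{\partial\lambda}=\chi(x_1)+\chi(x_3)-\chi(x_2)-\chi(x_1+x_2+x_3)<0.
\]
Since $\E(B\mid s,X,b)>0$, the function $\E\{A-\rho(\lambda)B\}$ has a positive, continuous derivative on $\mathcal K$. Its only zero is $\lambda_0$. The second equation then determines $\alpha_0$, because $\E N(\lambda_0)\ne0$. The matrix $\mathcal A$ is triangular with nonzero diagonal entries, so it is nonsingular.

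\subsection{Consistency and asymptotic normality}

The uniform law of large numbers applies to $A-\rho(\lambda)B$ and its derivative. With probability tending to one, the sample average of $A-\rho(\lambda)B$ is thus strictly increasing on $\mathcal K$ and changes sign in any given neighborhood of $\lambda_0$. It then has a unique root $\widehat\lambda$, and this root is consistent. Likewise, $\widehat\alpha=\sum_iA_i/\sum_iN_i(\widehat\lambda)$ converges in probability to $\alpha_0$. A Taylor expansion of \eqref{eq:ee} gives
\[
n^{1/2}(\widehat\lambda-\lambda_0,\ \widehat\alpha-\alpha_0)^T=-\mathcal A^{-1}n^{-1/2}\sum_{i=1}^n\Psi_i(\lambda_0,\alpha_0)+o_p(1),
\]
and the central limit theorem completes the proof. \qed

\end{document}
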